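# The critical number of projections in the extended cutting plane method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The projected extended cutting plane (PECP) algorithm generates a cut after at most $P$ subgradient projections of an MILP solution, and a test rejects cuts that do not remove this solution. We ask when the test is needed and whether it preserves the speed of the method. For a smooth strongly convex constraint with an interior point, let $P^*$ be the least number of projections after which the cut can miss its starting point. Suppose that the subproblems are solved to optimality, all variables are projected, and the constraint is active at every optimum. Then $O(\log(1/\varepsilon))$ cuts suffice for tolerance $\varepsilon$ if $P<P^*$. If $P=P^*$ and the projection threshold is small, the worst case is $\Omega(\varepsilon^{-1/2})$, in spite of the test. For quadratic constraints, $P^*$ is finite exactly when the condition number exceeds $2$, and equals one exactly when it exceeds $7+4\sqrt3$. For continuous convex problems on $d$-dimensional polytopes, with arbitrary tie-breaking, the worst case has order $\varepsilon^{-(d+1)/2}$ for every $P\ge1$. A weighted average of the projected cuts needs no test and is never shallower than the standard cut.

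**KEYWORDS** Mixed-integer nonlinear programming; projected cutting planes; subgradient projections; iteration complexity

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C11; 90C25; 65K05

## 1. Introduction

Kelley's method [1] solves a convex problem by repeatedly linearizing a constraint at the solution of a linear relaxation. The extended cutting plane (ECP) method [2] does the same for mixed integer nonlinear programming (MINLP), with mixed integer linear (MILP) relaxations. Since these are expensive, it pays to look for better linearization points. The supporting hyperplane method [3] finds them by a line search towards an interior point, and is Kelley's method for a reformulated constraint [4].

Westerlund, Eronen and Mäkelä [5], following Pörn [6], use instead up to $P$ subgradient projections [7] of the MILP solution. Their PECP algorithm needs no interior point, and it solved two previously open facility layout instances. Unlike the two earlier kinds of cuts, a projected cut need not remove the MILP solution. The algorithm therefore accepts a projection only if the new cut is violated at that solution by more than the tolerance $\varepsilon$. Finite termination is proved in [5] from this test, by compactness.

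In this paper we ask for which constraints the test is needed, and what it guarantees when it is. For smooth strongly convex constraints with an interior point, both questions are governed by the least number $P^*$ of projections after which a cut can miss its starting point. We assume exact MILP solutions, projections in all variables and a constraint that is active at every optimum. Below $P^*$, the algorithm has the same logarithmic bound as ECP. At $P^*$, with a small projection threshold, there is for each small $\varepsilon$ a triangle on which it needs $\Omega(\varepsilon^{-1/2})$ cuts. Thus the logarithmic bound is lost as soon as the test becomes necessary.

We determine the quadratics with $P^*=1$ and those with $P^*=\infty$, and we find the growth of $P^*$ as the condition number $\kappa$ decreases to $2$. Without the quadratic structure, the least possible $P^*$ is $\pi/(\kappa-1)+O(1)$ as $\kappa\downarrow1$. We also find the worst-case order of PECP under arbitrary tie-breaking, and show that aggregating the cuts restores the logarithmic bound for every $P$.

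Geometric convergence of standard cuts under strong convexity goes back to Wolfe [8]. Nemirovski's slow example for Kelley's method [9, Chapter XV] is nonsmooth, whereas standard cuts are fast on all our examples. Bauschke et al. [10] study when one subgradient projection decreases the function, and He et al. [11] give tight rates for the projections themselves. That long gradient steps can turn a gradient component against the displacement from the starting point is noted in [12]. Separation failures in outer approximation are treated in [13]. We know of no earlier separation thresholds or lower bounds for projected cuts.

The problem and the cuts are described in the next two sections. The proofs are given in Section 4. In Section 5 we examine a small norm-constrained problem on which the slowdown occurs at a fixed tolerance.

## 2. The MINLP problem

We consider the problem

$$
\min\{c^Tx \mid x\in L\cap C\cap Y\},\qquad C=\{x\in\mathbb R^n\mid g(x)\le0\}, \tag{P}
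$$

where $L$ is a polytope, $g:\mathbb R^n\to\mathbb R$ is convex, and $Y$ requires some variables, possibly none, to be integers. We assume that (P) is feasible. A *slice* is a nonempty subset of $L$ obtained by fixing the integer variables at integer values, and $m$ is the number of slices. The problem is *binding* if $g=0$ at every optimal solution.

We call $g$ *regular* if it is three times continuously differentiable, $\min g<0$, and

$$
\mu I\preceq\nabla^2g(x)\preceq MI\qquad\text{for all }x \tag{1}
$$

with $\mu>0$. The minimizer is denoted by $o$, and the condition number is $\kappa=M/\mu$, taken with the best constants.

All norms are Euclidean. We use the Kantorovich inequality in the following form. If a positive definite matrix $A$ has condition number $k$, the largest angle between $u$ and $Au$ is $\arcsin\frac{k-1}{k+1}$. Equivalently,

$$
\max_{u\ne0}\frac{\|u\|^2\|Au\|^2}{(u^TAu)^2}=\frac{(k+1)^2}{4k}. \tag{2}
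$$

## 3. Standard, projected and aggregated cutting planes

### 3.1. The PECP algorithm

At iteration $k$ the algorithm minimizes $c^Tx$ over $L\cap Y$, subject to all earlier cuts, and obtains $x^k$. It stops if $g(x^k)\le\varepsilon$ and otherwise adds one cut. The total number of cuts is denoted by $N$. The subproblems are solved to optimality unless stated otherwise.

Let $D$ be a diagonal matrix of zeros and ones that selects the variables to be moved. Given $x_p$ and $\xi_p\in\partial g(x_p)$, put

$$
l_p(x)=g(x_p)+\xi_p^T(x-x_p),\qquad \tau_p=\frac{g(x_p)}{\|D\xi_p\|^2},\qquad x_{p+1}=x_p-\tau_pD\xi_p .
$$

With a projection threshold $\varepsilon_P>\varepsilon$, the procedure of [5] is as follows.

- **(a)** Let $p=0$ and $x_0=x^k$.
- **(b)** If $p=P$, $g(x_p)\le\varepsilon_P$ or $D\xi_p=0$, return the cut $l_p\le0$.
- **(c)** Calculate $x_{p+1}$. If $l_{p+1}(x_0)\le\varepsilon$, return $l_p\le0$. Otherwise increase $p$ by one and go to (b).

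Step (c) contains the acceptance test. The choice $P=0$ gives the ECP method.

Write $s_p=\|x_{p+1}-x_p\|$ and $V=x_0+\operatorname{range}D$. Expanding the square and using $\tau_pg(x_p)=s_p^2$ gives the identity underlying Polyak's analysis [7]:

$$
2\tau_pl_p(x)=\|x-x_{p+1}\|^2-\|x-x_p\|^2+s_p^2,\qquad x\in V. \tag{3}
$$

Since $l_p\le g$, it follows that

$$
\|x_p-x\|\le\|x_0-x\|,\qquad x\in C\cap V. \tag{4}
$$

### 3.2. The critical number

Let $D=I$, let $g$ be a $C^3$ function satisfying (1), and let $x_0\notin C$. By strict convexity $g(x_{p+1})>l_p(x_{p+1})=0$, so the projections can be continued indefinitely. The violation of the $p$th cut at the starting point,

$$
\psi_p(x_0)=l_p(x_0),
$$

is a $C^2$ function on $\mathbb R^n\setminus C$, and $\psi_0=g$. The *critical number of projections* is

$$
P^*(g)=\inf\{p\ge1\mid\psi_p(x)\le0\text{ for some }x\notin C\}.
$$

It may be infinite. It is unchanged by rigid motions and by multiplying $g$ by a positive constant.

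### 3.3. Aggregated cutting planes

Suppose that $g(x_j)>0$ and $D\xi_j\neq0$ for $j\le p$. The *aggregated cut* is $\bar l_p\le0$, where

$$
\bar l_p=\frac{\sum_{j=0}^p\tau_jl_j}{\sum_{j=0}^p\tau_j}. \tag{5}
$$

It uses the same function values and subgradients as $l_p$, and it is valid because $\bar l_p\le g$. Combining inequalities is an established device in projection methods [14,15]. Here it will replace the acceptance test.

## 4. Convergence properties

### 4.1. Below and at the critical number

We begin with a mixed integer version of the classical geometric convergence result. It allows any cuts that retain a fixed share of the violation.

**Lemma 4.1:** *Let $g\in C^2$ satisfy (1), let (P) be binding, and let $G=\max_Lg>\varepsilon$. Suppose that each cut $l\le0$ has $l$ affine, $l\le g$ on $\mathbb R^n$ and $l(x^k)\ge\theta g(x^k)$, where $0<\theta\le1$. Then*

$$
N\le m\Big(1+\frac{8\sqrt\kappa}{\theta}\Big)^n\Big\lceil\frac2\theta\log\frac G\varepsilon\Big\rceil .
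$$

**Proof:** Fix a slice that is visited, and let $F$ be the part of it where the objective is at most the optimal value of (P). All MILP solutions in this slice belong to $F$. Since (P) is binding, $g\ge0$ on $F$. If $\hat x$ minimizes $g$ over the convex set $F$, then

$$
g(x)\ge\tfrac\mu2\|x-\hat x\|^2,\qquad x\in F.
$$

Consider the MILP solutions in $F$ at which a cut is generated and for which $(1-\theta/2)\gamma<g\le\gamma$. They lie in a ball of radius $\sqrt{2\gamma/\mu}$. Let $x^k$ and $x^j$ be two of them, with $k<j$, and let $l\le0$ be the cut generated from $x^k$.

The function $B=g-l$ is nonnegative and has an $M$-Lipschitz gradient. Hence $\|\nabla B\|^2\le2MB$, and $\sqrt B$ is Lipschitz with constant $\sqrt{M/2}$. We have $B(x^k)\le(1-\theta)\gamma$ and $B(x^j)\ge g(x^j)>(1-\theta/2)\gamma$. Therefore

$$
\|x^j-x^k\|\ge\frac\theta4\sqrt{2\gamma/M}.
$$

Comparing volumes, there are at most $(1+8\sqrt\kappa/\theta)^n$ such points. Finally, $\lceil(2/\theta)\log(G/\varepsilon)\rceil$ intervals of the form $((1-\theta/2)\gamma,\gamma]$ cover $(\varepsilon,G]$. ■

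The lemma applies to ECP with $\theta=1$. We can now prove the main theorem.

**Theorem 4.2:** *Let $g$ be regular and $D=I$.*

*(i) Let $P<P^*(g)$. For every bounded box $X$ there is a constant $A$ such that $N\le A\log(1/\varepsilon)$ for all binding problems with $L\subset X$, all $\varepsilon\le1/2$ and all $\varepsilon_P$.*

*(ii) Let $P=P^*(g)<\infty$. There are a bounded box $X$ and constants $a,\varepsilon_0>0$ with the following property. Whenever $\varepsilon<\varepsilon_P\le\varepsilon_0$, there is a binding problem without integer variables, with a triangle $L\subset X$, on which every run has $N\ge a\varepsilon^{-1/2}$.*

**Proof:** (i) By convexity along the segment $[x_0,o]$,

$$
\operatorname{dist}(x_0,C)\le g(x_0)\|x_0-o\|/|g(o)|.
$$

By (4), $\|x_p-x_0\|\le2\operatorname{dist}(x_0,C)$. Together with (1) this gives

$$
\psi_p(x_0)\ge g(x_0)-\frac M2\|x_p-x_0\|^2\ge g(x_0)-\frac{2M\|x_0-o\|^2}{g(o)^2}\,g(x_0)^2. \tag{6}
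$$

Thus there is $\gamma>0$ such that $\psi_p\ge g/2$ on $X\cap\{0<g\le\gamma\}$. On the compact set $X\cap\{g\ge\gamma\}$, the functions $\psi_p/g$ with $p\le P$ are continuous and positive. Whichever cut is returned, Lemma 4.1 applies with a $\theta$ depending only on $g$, $P$ and $X$.

(ii) Put $\psi=\psi_P$. The set $\{x\notin C\mid\psi(x)\le0\}$ is nonempty, and it is closed by (6). Let $\bar x$ be a point of it nearest to $o$, and let $W$ be the closed ball with centre $o$ and with $\bar x$ on its boundary. Near $\bar x$, the function $\psi$ is positive in the interior of $W$. Hence $\psi(\bar x)=0$, and $\nabla\psi(\bar x)$ is a multiple of $\bar x-o$.

We first show that the cut is not tangent to $W$. When $x_0=\bar x$ we have $l_P(x)=\xi_P^T(x-\bar x)$. Suppose that $\xi_P=\beta(\bar x-o)$. From $l_P(o)\le g(o)<0$ we get $\beta>0$. Then $l_P(x_P)=g(x_P)>0$ places $x_P$ outside $W$, contradicting (4). Consequently, there is a unit vector $v\perp\bar x-o$ with $\xi_P^Tv<0$.

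Choose a closed ball $U$ centred at $\bar x$ and positive constants $\alpha,\varepsilon_0,H$ such that, for all starting points in $U$,

$$
\xi_P^Tv\le-\alpha,\qquad\|\nabla^2\psi\|\le H,\qquad g(x_p)>\varepsilon_0\ \text{ and }\ \psi_p>\varepsilon_0\quad(0\le p<P).
$$

The last condition can be met because $P=P^*$. Below, $\varepsilon_0$ is decreased whenever $\varepsilon$ has to be small.

Next we find a segment on which the cuts barely pass the test. Let $\eta>0$ be the least number for which $y=\bar x+\eta(o-\bar x)$ satisfies $\psi(y)=3\varepsilon$. It exists for small $\varepsilon$ and tends to zero with $\varepsilon$. We claim that

$$
|\nabla\psi(y)^Tv|=O(\sqrt\varepsilon).
$$

If $\eta\le\sqrt\varepsilon$, this follows from $\nabla\psi(\bar x)^Tv=0$ and the bound on the Hessian. If $\eta>\sqrt\varepsilon$, both points $y\pm\sqrt\varepsilon\,v$ belong to $W\cap U$, and the claim follows from

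$$
0\le\psi(y\pm\sqrt\varepsilon\,v)\le3\varepsilon\pm\sqrt\varepsilon\,\nabla\psi(y)^Tv+H\varepsilon/2 .
$$

By Taylor's formula there is now $b>0$, independent of $\varepsilon$, such that

$$
2\varepsilon\le\psi(y+tv)\le4\varepsilon,\qquad0\le t\le b\sqrt\varepsilon. \tag{7}
$$

At these points the algorithm does not stop, all $P$ projections are accepted, and $l_P$ is returned.

Let

$$
L=\{y+tv+w(o-y)\mid t,w\ge0,\ t+w\le1\}.
$$

These triangles lie in a fixed box. In the coordinates $(t,w)$, the cut generated from $(t_k,0)$, where $t_k\le b\sqrt\varepsilon$, reads

$$
t+\gamma_kw\ge t_{k+1},\qquad t_{k+1}=t_k+\frac{\psi(y+t_kv)}{|\xi_P^Tv|}.
$$

Here $|\gamma_k|<\Gamma$ for a constant $\Gamma$ independent of $\varepsilon$ and $k$. Choose $c$ so that the objective is $t+\Gamma w$ plus a constant.

The first subproblem has the unique solution $(t_0,0)=(0,0)$. After the displayed cut, the objective $t+\Gamma w$ is at least $t_{k+1}$, with equality only at $(t_{k+1},0)$. This point lies in $L$ and satisfies the earlier cuts, so it is the unique next solution. By (7), $t_{k+1}-t_k\le4\varepsilon/\alpha$. Hence $N\ge\alpha b/(4\sqrt\varepsilon)$.

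The problem is feasible because $o\in L$. An optimal solution with $g<0$ would minimize the objective over all of $L$, but the only such minimizer is $y\notin C$. Thus the problem is binding. ■

Any prescribed threshold, such as the value $\varepsilon_P=1$ used in [5], is covered for small $\varepsilon$ after multiplying $g$ by a large constant.

### 4.2. Calculating the critical number

Every regular quadratic can be brought to the form

$$
g(x)=x^TQx-r^2,\qquad Q=\operatorname{diag}(\lambda_i),\qquad1=\lambda_1\le\dots\le\lambda_n=\kappa,
$$

with $r>0$. We shall also use the limiting case $r=0$. Put $u_p=Q^{1/2}x_p$ and $\bar\lambda_p=u_p^TQu_p/\|u_p\|^2$. Direct calculation gives

$$
u_{p+1}=\Big(I-\frac{Q}{\sigma_p}\Big)u_p,\qquad\sigma_p=\frac{2u_p^TQu_p}{\|u_p\|^2-r^2}\ge2\bar\lambda_p\ge2, \tag{8}
$$

$$
\psi_p=2u_p^Tu_0-\|u_p\|^2-r^2=g(x_p)+2u_p^T(u_0-u_p), \tag{9}
$$

$$
\frac{\psi_1}{g(x_0)}=1-\Big(1-\frac{r^2}{\|u_0\|^2}\Big)\frac{\|u_0\|^2\|Qu_0\|^2}{4(u_0^TQu_0)^2}. \tag{10}
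$$

A step with $\sigma_j\ge\kappa$ multiplies every coordinate by a number in $[0,1]$. Hence, by (9),

$$
\sigma_j\ge\kappa\ \text{ for all }j<p\quad\Longrightarrow\quad\psi_p\ge g(x_p). \tag{11}
$$

The failures will be constructed in the plane of the two extreme eigenvectors.

**Lemma 4.3:** *Let $n=2$, $r=0$ and $\kappa=2+\delta>2$. There is $P_0(\kappa)$ such that, for each $P\ge P_0(\kappa)$, there is an arc of unit vectors $u_0$ on which $\psi_p\ge\|u_p\|^2$ for $p<P$, while $\psi_P$ takes both signs. One can take $P_0=1$ if $\kappa>7+4\sqrt3$, and*

$$
P_0\le\tfrac32\log_{3/2}(1/\delta)+O(\log\log(1/\delta))\qquad\text{as }\delta\downarrow0 .
$$

**Proof:** Take the first coordinate of $u_0$ positive. By (8) it stays positive. The ratio $z_p$ of the second coordinate to the first satisfies

$$
z_{p+1}=f(z_p),\qquad f(z)=z\,\frac{\kappa z^2-\delta}{(2\kappa-1)z^2+1}.
$$

Let $z_*=\sqrt{\delta/\kappa}$. If $z_p\ge z_*$, then $\sigma_p\ge\kappa$. The function $f$ increases from $0$ to $\infty$ on $[z_*,\infty)$, and there $f(z)\le\min\{2z/3,\kappa z^3\}$. Its inverse $h:[0,\infty)\to[z_*,\infty)$ therefore satisfies

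$$
h(z)\ge\tfrac32z,\qquad\sqrt\kappa\,h(z)\ge(\sqrt\kappa\,z)^{1/3}. \tag{12}
$$

Parametrize the arc by $\zeta>0$, letting $z_0$ be the result of $P-1$ applications of $h$ to $\zeta$. Then $z_{P-1}=\zeta$ and $z_P=f(\zeta)$. By (11), $\psi_p\ge\|u_p\|^2$ for $p<P$, and $\psi_P>0$ when $\zeta\ge z_*$. By (9), $\psi_P<0$ whenever $1+z_0z_P<0$.

Take $\zeta=z_*/2$. Then $f(\zeta)<0$, and (12) gives $z_0>1/|f(\zeta)|$ for all large $P$. As $\delta\downarrow0$, the number $|f(\zeta)|$ has order $\delta^{3/2}$. By the second inequality in (12), $O(\log\log(1/\delta))$ applications of $h$ give $\sqrt\kappa\,z\ge1/2$. By the first, $\frac32\log_{3/2}(1/\delta)+O(1)$ further applications suffice.

If $\kappa>7+4\sqrt3$, take $\zeta=\kappa^{-1/2}$ instead. For $P=1$, formula (10) gives $\psi_1=1-(\kappa+1)^2/(16\kappa)<0$. For $P\ge2$ we have $z_0>1$, since $f(1)=1/\kappa<\zeta$. Moreover,

$$
z_P=-\frac{\sqrt\kappa\,(\kappa-3)}{3\kappa-1}<-1,
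$$

because this inequality is equivalent to $(\sqrt\kappa+1)(\kappa-4\sqrt\kappa+1)>0$. Hence $1+z_0z_P<0$. ■

**Theorem 4.4:** *Let $g$ be a regular quadratic with condition number $\kappa$.*

*(i) $P^*(g)=1$ if and only if $\kappa>7+4\sqrt3$.*

*(ii) $P^*(g)=\infty$ if and only if $\kappa\le2$.*

*(iii) As $\kappa\downarrow2$, uniformly in the dimension and the other data,*

$$
P^*(g)=\frac32\log_{3/2}\frac1{\kappa-2}+O\Big(\log\log\frac1{\kappa-2}\Big).
$$

**Proof:** By (2), the infimum of (10) is $1-(\kappa+1)^2/(16\kappa)$. It is not attained, since $r>0$. This proves (i).

If $\kappa\le2$, then (8) and (11) give $P^*=\infty$. If $\kappa>2$, use the plane of the extreme eigenvectors, which is invariant under (8). Scaling the starting point by a large factor is equivalent to letting $r$ tend to zero, so a strict inequality $\psi_P<0$ from Lemma 4.3 persists. Hence $P^*\le P_0(\kappa)$. This proves (ii) and the upper bound in (iii).

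For the lower bound, let $0<\delta=\kappa-2\le1/4$ and suppose that $\psi_p\le0$. By (9),

$$
u_p^T(u_0-u_p)<0. \tag{13}
$$

By (11) there is a first index $q<p$ with $\sigma_q<\kappa$. Rescale the points and $r$ so that $\|u_q\|=1$. Call a coordinate *low* if $\lambda_i\le1+\delta$ and *high* if $\lambda_i>2$. Since

$$
\sum_i(\lambda_i-1)u_{q,i}^2=\bar\lambda_q-1<\delta/2,
$$

the low part of $u_q$ has squared norm at least $1/2$, and the high part has squared norm at most $\delta/2$. Put

$$
\Pi=\prod_{j<q}\Big(1-\frac1{\sigma_j}\Big),\qquad\omega=\prod_{q<j<p}\Big(1-\frac{1+\delta}{\sigma_j}\Big)>0 .
$$

We estimate the contributions to (13). Step $q$ multiplies a low coordinate by a number in $[3/8,5/9]$. For such a coordinate, therefore, $u_{p,i}=\rho_iu_{q,i}$ with $3\omega/8\le\rho_i\le5/9$, and $u_{0,i}=u_{q,i}/\Pi_i$ with $0<\Pi_i\le\Pi\le1$. The low coordinates contribute at least

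$$
\frac{3\omega}8\cdot\frac4{9\Pi}\cdot\frac12=\frac\omega{12\Pi}.
$$

The multipliers of a high coordinate have absolute value at most $1$ at every step, at most $\delta/2$ at step $q$, and at most $1-(1+\delta)/\sigma_j$ at step $j>q$. Thus the high part of $u_p$ has norm at most $\omega\delta^{3/2}/2$, and the high coordinates contribute at least $-\omega\delta^{3/2}\|u_0\|$. The remaining coordinates have all their multipliers in $[0,1]$, so their contribution is nonnegative. Hence (13) implies

$$
\Pi\|u_0\|>\delta^{-3/2}/12 .
$$

On the other hand, $\|u_{j+1}\|\ge u_j^Tu_{j+1}/\|u_j\|=(1-\bar\lambda_j/\sigma_j)\|u_j\|$. Using $\sigma_j\ge2\bar\lambda_j$, we obtain

$$
\Pi\|u_0\|\le\prod_{j<q}\frac{\sigma_j-1}{\sigma_j-\bar\lambda_j}\le\Big(2-\frac1\kappa\Big)^q=\Big(\frac32+O(\delta)\Big)^q .
$$

It follows that $p>q\ge\frac32\log_{3/2}(1/\delta)-O(1)$. ■

For a regular quadratic, the logarithmic bound of Theorem 4.2(i) therefore holds for every $P$ exactly when $\kappa\le2$. It holds for $P=1$ exactly when $\kappa\le7+4\sqrt3$.

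The threshold $2$ depends on the Hessian being constant. If its eigenvectors may rotate, the projections can follow a spiral.

**Theorem 4.5:** *The least value of $P^*(g)$ over all regular functions with condition number at most $\kappa$ is $\pi/(\kappa-1)+O(1)$ as $\kappa\downarrow1$.*

**Proof:** Let $\kappa<2$. Strong convexity and $\min g<0$ give $\tau_j\le1/(2\mu)$. We have $\xi_{j+1}=(I-\tau_jH_j)\xi_j$, where $H_j$ is the average Hessian on the step. The matrix $I-\tau_jH_j$ is positive definite, with condition number at most $1/(2-\kappa)$. By the Kantorovich inequality, each step turns the gradient by at most $\vartheta=\arcsin\frac{\kappa-1}{3-\kappa}$. If $p\vartheta\le\pi/2$, then

$$
\psi_p=g(x_p)+\sum_{j<p}\tau_j\,\xi_p^T\xi_j>0 .
$$

Hence $P^*>\pi/(2\vartheta)=\pi/(\kappa-1)-O(1)$.

For the converse, identify $\mathbb R^2$ with $\mathbb C$ and write $x=\rho e^{i\phi}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. For small $\delta>0$ and $\omega=O(\delta)$, set

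$$
g(x)=\tfrac12\rho^2\big(1+\delta\,\chi(\delta\log\rho)\sin(2\phi-2\omega\log\rho)\big)-r^2 .
$$

This function is smooth, since it is quadratic for $\rho\le1$. It has the form $\frac12x^T(I+\delta S(\log\rho))x-r^2$, where $S$ is symmetric, $\|S\|\le1$ and $S',S''=O(\delta)$. Its Hessian is therefore $I+\delta S+O(\delta^2)$, uniformly in $x$. A choice $\delta=(\kappa-1)/2-O((\kappa-1)^2)$ makes the condition number at most $\kappa$.

First let $r=0$. On the spiral $\phi=\omega\log\rho$, with $\rho>e^{1/\delta}$, we have $g=\rho^2/2$ and $\nabla g=wx$, where $w=1-\delta\omega+i\delta$. A projection there multiplies $x$ by $\beta=1-1/(2\bar w)$. The spiral is preserved if

$$
\arg\beta-\omega\log|\beta|=0.
$$

At $\delta=\omega=0$ the left side vanishes, and its derivative with respect to $\omega$ is $\log2$. The implicit function theorem gives a solution $\omega=O(\delta)$, and then $\arg\beta=-\delta+O(\delta^2)$.

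Starting sufficiently far out on the spiral, we get

$$
\psi_p=\big(\tfrac12-\operatorname{Re}w\big)|x_p|^2+|w||x_p||x_0|\cos(\arg w+p\arg\beta).
$$

Both terms are negative for some $p=\pi/(2\delta)+O(1)$. The inequality $\psi_p<0$ persists for small $r>0$, and then $g$ is regular. ■

### 4.3. The worst case

We next determine exactly how much the acceptance test guarantees. The volume argument in part (i) is adapted from the theory of polyhedral approximation [16].

**Theorem 4.6:** *Let $d\ge1$.*

*(i) Let $g$ be convex, let every slice have dimension at most $d$, and let $\varepsilon\le K=\max\{g(x)\mid\operatorname{dist}(x,L)\le1\}$. For all $P$ and $D$, even if the subproblems are solved only to feasibility,*

$$
N\le A_d\,m\,(1+\operatorname{diam}L)^d\,(K/\varepsilon)^{(d+1)/2},
$$

*where $A_d$ depends only on $d$.*

*(ii) Fix $\kappa>2$, $P\ge P_0(\kappa)$ and $\varepsilon_P>0$, and let $D=I$. There are $a>0$ and a quadratic $g$ on $\mathbb R^{2d}$, with condition number $\kappa$ and minimum zero, such that the following holds. For every small $\varepsilon$ there is a binding problem without integer variables, on a $d$-dimensional polytope in $[-1,1]^{2d}$, for which some choice of optimal vertices gives $N\ge a\varepsilon^{-(d+1)/2}$. For $d=1$ the subproblems can be made to have unique solutions. On the same problems, every run of ECP has $N=O(\log(1/\varepsilon))$.*

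In particular, part (ii) applies to every $P\ge1$ when $\kappa=14$.

**Proof:** (i) Every cut has $l\le g$ and $l(x^k)>\varepsilon$. Evaluating $l$ at unit distance from $x^k$ in the direction of its gradient shows that $\|\nabla l\|\le K$. Put $\eta=\varepsilon/K$.

A slice consisting of one point is visited at most once. For a slice of dimension $e\ge1$, work in its affine hull, with unit ball $B$. Let $S$ and $S'$ be the parts of the slice that remain just before and just after a cut generated from $x^k\in S$. If the slice is visited again, then $S'\ne\emptyset$, and there is a unit vector $\nu$ parallel to the slice with $\nu^T(x-x^k)\le-\eta$ on $S'$. Therefore

$$
\{x^k+b\mid b\in B,\ \nu^Tb>1-\eta\}\subset(S+B)\setminus(S'+B).
$$

This cap has volume at least a dimensional constant times $\eta^{(e+1)/2}$. Initially $S+B$ lies in a ball of radius $1+\operatorname{diam}L$. The bound follows by summing over the slices.

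(ii) For $x',x''\in\mathbb R^d$ let

$$
g(x',x'')=\Lambda(\|x'\|^2+\kappa\|x''\|^2),\qquad\Lambda=4^{P+2}\varepsilon_P .
$$

Let $u_p$ and $\psi_p$ refer to the planar iteration of Lemma 4.3. For small $\varepsilon$, the intermediate value theorem gives a unit vector $u_0=(\alpha,\beta)$ on the arc with $\Lambda\psi_P=5\varepsilon$. Put

$$
L=\{(\alpha y,\beta y/\sqrt\kappa)\mid y\in[-1,1]^d\}.
$$

The origin is the only feasible point, so the problem is binding. Lemma 4.1 gives the assertion about ECP.

The projections from the point with parameter $y^k\neq0$ reproduce the planar iteration. Thus $g(x_p)=\Lambda\|u_p\|^2\|y^k\|^2$ and $l_p(x_0)=\Lambda\psi_p\|y^k\|^2$. Since $u_p^Tu_{p+1}=\|u_p\|^2/2$, we have $\|u_p\|\ge2^{-p}$. Hence, while $\|y^k\|\ge1/2$, the algorithm continues and all $P$ projections are accepted. On $L$ the returned cut is

$$
(y^k)^Ty\le(1-\eta)\|y^k\|^2,\qquad\eta=\frac{\psi_P}{\psi_P+\|u_P\|^2}\le\frac\varepsilon{\varepsilon_P}.
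$$

If $d=1$, minimize $-y$. Then $y^k=(1-\eta)^k$ until this value falls below $1/2$, which proves the claim.

If $d\ge2$, let $c=0$ and always choose a vertex with the largest $\|y\|$. Fix $\rho\in[1/2,1]$. Before the run stops, the whole sphere $\|y\|=\rho$ must be removed by cuts with $\|y^k\|\ge\rho$. Such a cut removes a point of the sphere only if $\|y^k\|<\rho/(1-\eta)$. It then removes at most a cap of angular radius $\arccos(1-\eta)$, which is a fraction $O(\eta^{(d-1)/2})$ of the sphere.

Thus $\Omega(\eta^{-(d-1)/2})$ iterates have their norm in $[\rho,\rho/(1-\eta))$. The values $\rho=(1-\eta)^j\ge1/2$ give $\Omega(1/\eta)$ disjoint intervals of this kind. ■

### 4.4. Convergence with aggregated cutting planes

Finally, we show that the information discarded by the projection procedure is enough to avoid shallow cuts. Define the *depth* of the aggregated cut by

$$
\Delta_p=\operatorname{dist}\big(x_0,\{x\in V\mid\bar l_p(x)\le0\}\big),
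$$

where the distance to the empty set is infinite. The standard cut has depth $\Delta_0=s_0$.

**Theorem 4.7:** *Let $g$ be convex, and let $D$ be any diagonal matrix of zeros and ones.*

*(i) Whenever (5) is defined, $\Delta_p^2\ge s_0^2+\dots+s_p^2$. In particular, the aggregated cut removes $x_0$, and for $p\ge1$ it is strictly deeper than the standard cut.*

*(ii) If (5) is defined for all $p$, then $\liminf\Delta_p\ge\frac12\operatorname{dist}(x_0,C\cap V)$.*

*(iii) Let $g$ be regular and $D=I$. If the test is omitted and $\bar l_p$ is returned in place of $l_p$, the bound of Theorem 4.2(i) holds for all $P$, with $A$ independent of $P$.*

**Proof:** Summing (3) shows that a point $x\in V$ satisfies the aggregated cut if and only if

$$
\|x-x_0\|^2\ge\|x-x_{p+1}\|^2+\sum_{j=0}^ps_j^2 .
$$

This proves (i), and the triangle inequality gives $\|x_{p+1}-x_0\|\le2\Delta_p$.

For (ii), suppose that $\Delta=\liminf\Delta_p$ is finite. By (i), $s_j\to0$. A subsequence of the points $x_{p+1}$ converges to some $\hat x\in V$ with $\|\hat x-x_0\|\le2\Delta$. Subgradients are bounded on bounded sets, so $g(x_{p+1})=s_{p+1}\|D\xi_{p+1}\|\to0$ along this subsequence. Hence $\hat x\in C$.

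For (iii), the inequalities $\bar l_p(o)\le g(o)<0<\bar l_p(x_0)$ give $\|\nabla\bar l_p\|\ge|g(o)|/\|x_0-o\|$. By (i) and (1),

$$
\bar l_p(x_0)=\Delta_p\|\nabla\bar l_p\|\ge\frac{g(x_0)}{\|\xi_0\|}\cdot\frac{|g(o)|}{\|x_0-o\|}\ge\frac{|g(o)|}{M\|x_0-o\|^2}\,g(x_0).
$$

Lemma 4.1 therefore applies with a $\theta$ depending only on $g$ and $X$. ■

No cut valid for $C$ has depth greater than $\operatorname{dist}(x_0,C\cap V)$. Part (ii) thus gives, in the limit, at least half of the best possible depth. It requires neither smoothness nor an interior point, and the integer variables may be kept fixed.

## 5. An illustrative example

The polytopes in the lower bounds above were adjusted to $\varepsilon$. For a constraint written as a norm, no adjustment is needed. Consider

$$
\min\ -a-b\quad\text{subject to}\quad\sqrt{a^2+4b^2}-1\le0,\qquad0\le a,b\le R. \tag{E}
$$

**Proposition 5.1:** *Fix $\varepsilon<1/3$, $\varepsilon_P>\varepsilon$ and an odd $P$, and let $D=I$. As $R\to\infty$, ECP solves (E) with a bounded number of cuts, whereas PECP needs $\Omega(R)$ cuts.*

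**Proof:** Both methods start at $(R,R)$. The first standard cut is $a+4b\le\sqrt5$. It makes the upper bounds redundant for $R\ge3$, so the first claim follows from Theorem 4.6(i).

Put $u=(a,2b)$ and $Q=\operatorname{diag}(1,4)$. Then

$$
l_p=\frac{u_p^Tu}{\|u_p\|}-1,\qquad u_{p+1}=u_p-\frac{\|u_p\|^2-\|u_p\|}{u_p^TQu_p}\,Qu_p,\qquad u_p^Tu_{p+1}=\|u_p\|.
$$

Consider starting points $(a,R)$ with $R/2\le a\le R$. Uniformly for these points and for $p\le P$, the vectors $u_p/R$ approach the iterates of the map

$$
u\mapsto u-\frac{\|u\|^2}{u^TQu}\,Qu .
$$

When both coordinates are nonzero, this map keeps the sign of the first and reverses that of the second. It multiplies the norm by the tangent of the angle between $u$ and $Qu$, which is at most $3/4$ by (2).

For large $R$, the $u_p$ therefore alternate between the first and fourth quadrants, and their norms have order $R$. The angle between $u_{j-1}$ and $u_j$ is $\pi/2-\alpha_j$, where $\sin\alpha_j=1/\|u_j\|$. For even $p$ the right angles cancel, and $l_p(x_0)\to\infty$. For odd $p$,

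$$
l_p(x_0)=\|u_0\|\sin(\alpha_1-\alpha_2+\dots+\alpha_p)-1=\sum_{j=0}^p(-1)^{j+1}\frac{\|u_0\|}{\|u_j\|}+o(1).
$$

This is bounded above. Pairing consecutive terms shows that it is at least $1/3-o(1)$. Hence all $P$ projections are accepted.

Write $u_P/\|u_P\|=(\nu_1,\nu_2)$. Then $\nu_2<0$ and $\nu_1\ge2/\sqrt5-o(1)$. The cut generated from $(a_k,R)$ has the form

$$
a\le a_{k+1}-\gamma_k(R-b),\qquad a_{k+1}=a_k-l_P(x_0)/\nu_1,\qquad\gamma_k>0 .
$$

The point $(a_{k+1},R)$ satisfies the earlier cuts and is the unique next solution. The decrements $a_k-a_{k+1}$ are bounded, so $\Omega(R)$ cuts are needed to reach $a<R/2$. ■

For $P=1$, the first projected cut is violated at $(R,R)$ by only $11/6+o(1)$, while the standard cut is violated by $\sqrt5R-1$. By Theorem 4.7(i), the aggregated cut built from the same two linearizations has depth of order $R$.

## 6. Conclusions

Moving the linearization point towards the feasible region can weaken a cut. For regular constraints and binding problems, with exact subproblem solutions and projections in all variables, the uniform logarithmic bound of ECP survives below the critical number $P^*$ and fails at $P^*$. For quadratics the relevant condition numbers are $2$ and $7+4\sqrt3$. Aggregation restores the bound for every $P$ without further function evaluations per projection.

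These are worst-case results, and they do not conflict with the gains reported in [5]. We have not determined the behaviour of a general regular function for $P>P^*$. Nor have we settled whether the exponent $(d+1)/2$ is attained with unique subproblem solutions when $d\ge2$. The aggregated cuts remain to be tested computationally.

## References

[1] Kelley JE. The cutting-plane method for solving convex programs. J SIAM. 1960;8:703–712.

[2] Westerlund T, Pettersson F. An extended cutting plane method for solving convex MINLP problems. Comput Chem Eng. 1995;19(Suppl):131–136.

[3] Kronqvist J, Lundell A, Westerlund T. The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming. J Global Optim. 2016;64:249–272.

[4] Serrano F, Schwarz R, Gleixner A. On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. J Global Optim. 2020;78:161–179.

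[5] Westerlund T, Eronen VP, Mäkelä MM. Using projected cutting planes in the extended cutting plane method. Optimization. 2022. doi:10.1080/02331934.2021.1939337.

[6] Pörn R. Mixed integer non-linear programming: convexification techniques and algorithm development [PhD thesis]. Åbo Akademi University; 2000.

[7] Polyak BT. Minimization of unsmooth functionals. USSR Comput Math Math Phys. 1969;9(3):14–29.

[8] Wolfe P. Convergence theory in nonlinear programming. In: Abadie J, editor. Integer and nonlinear programming. Amsterdam: North-Holland; 1970. p. 1–36.

[9] Hiriart-Urruty JB, Lemaréchal C. Convex analysis and minimization algorithms II. Berlin: Springer; 1993.

[10] Bauschke HH, Wang C, Wang X, Xu J. On subgradient projectors. SIAM J Optim. 2015;25:1064–1082.

[11] He C, Gao W, Jiang B, Udell M, Zhang S. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231.

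[12] Stepsize-based acceleration of gradient descent with unknown smoothness constants. arXiv:2612.49304, Section 3.1.

[13] Tamm E, Kronqvist J. Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897.

[14] Kiwiel KC. Block-iterative surrogate projection methods for convex feasibility problems. Linear Algebra Appl. 1995;215:225–259.

[15] Chubanov S. A strongly polynomial algorithm for linear systems having a binary solution. Math Program. 2012;134:533–570.

[16] Kamenev GK. A class of adaptive algorithms for approximating convex bodies by polyhedra. Comput Math Math Phys. 1992;32:114–127.
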